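# Consistency and Rate Optimality of ReLU Networks with $\ell_1$ Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A penalty on the weights is the usual protection against overfitting in a large neural network, yet consistency proofs usually draw their control from a bound on the size of the network. We study least squares over ReLU networks with $L$ hidden layers of unrestricted width, penalized by $\lambda$ times the sum of the absolute values of all parameters. For inputs of dimension $d\ge3$, we prove that some choice of $\lambda$ attains the minimax rate over a Hölder ball of smoothness $\beta$, up to logarithms, if and only if $L=1$ and $\beta\le d+1$. At every depth we also find the exact exponent of the penalty level at which the estimator passes from consistency to memorizing the noise. Both results rest on the metric entropy of the $\ell_1$ ball of networks, which we determine up to logarithms.

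## 1 Introduction

Neural networks are routinely fitted with more parameters than observations, and a penalty is expected to keep them from overfitting. The $\ell_1$ penalty is a natural choice. It is the convex surrogate for sparsity, and sparse networks estimate smooth functions at the optimal rate. One would like to know how large this penalty must be, and whether it delivers that rate.

Shen and Lin (2022) [1] studied the consistency of penalized networks with one hidden layer, on a sieve of slowly growing width and weights. Their conditions bound the penalty level only from above, so it is the sieve that prevents overfitting. For ReLU networks they replaced the $\ell_1$ penalty by a gradient penalty, because the parameters are not identifiable. They pointed to rates of convergence and to deep networks as further questions.

Optimal rates are known when the architecture is restricted. Schmidt-Hieber (2020) [2] bounds the number of nonzero weights, Ohn and Kim (2022) [3] use a nonconvex clipped penalty, and Shi et al. (2026) [4] penalize a product of norms in a narrow network of prescribed depth. For wide networks under $\ell_1$-type control, the bounds of Barron and Klusowski (2019) [5], Taheri, Xie and Lederer (2021) [6] and Lederer (2022) [7] give squared errors of order $n^{-1/2}$.

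More is known for the variation norm, which corresponds to weight decay in one hidden layer. Siegel and Xu (2024) [8] showed that its unit ball has entropy of order $u^{-2d/(d+3)}$. Yang and Zhou (2024) [9] obtained minimax rates at unrestricted width for smoothness $\beta<(d+3)/2$. For deep variation balls, Nakhleh and Nowak (2026) [10] place the entropy exponent between $2d/(d+3)$ and $2$, and the preprint [11] proves a depth separation under a norm constraint. The $\ell_1$ ball of parameters gives a much smaller, nonconvex class, whose behavior these results do not determine.

Our aim is to determine what the $\ell_1$ penalty achieves on its own. Assume that $L=1$ and $d\ge1$, or that $L\ge2$ and $d\ge3$. Put

$$
s_1=\frac{3(d+1)}2,\qquad s_L=\frac{3d}2+\frac3{d+1}\quad(L\ge2),\qquad R_n=n^{s_L/(d(L+1))}.
$$

We prove the following, up to logarithmic factors. As in [1], estimation error is measured in the empirical norm.

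1. The $\ell_1$ ball has entropy $u^{-d/s_L}$ (Theorem 2).
2. A vanishing penalty level above $1/R_n$ gives consistency. Below $1/R_n$ the estimator memorizes the noise (Theorem 3).
3. With one hidden layer the estimator is minimax for all $\beta\le d+1$. It then saturates: for every smooth target that is not affine, the best error over all $\lambda$ is $n^{-(d+1)/(3d+2)}$ (Theorem 4).
4. With two or more hidden layers it is minimax for no $\beta$, however $\lambda$ is chosen (Theorem 5).

Several tools come from earlier work: halving by random signs as in Matoušek [12] and Siegel [13], Dudley's approximation of convex bodies [14], Petrushev's ridge decomposition [15], and van de Geer's treatment of penalized least squares [16].

Section 2 treats a general penalty. Section 3 contains the results on networks. Section 4 illustrates them, and Section 5 concludes.

## 2 Nonparametric Penalized Least Squares without a Sieve

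We observe $Y_i=f_0(X_i)+\epsilon_i$ for $i\le n$. The $X_i$ are i.i.d. on $\mathcal X=[0,1]^d$, and their law $P$ has a density bounded above and away from zero. The errors are i.i.d. $N(0,\varsigma^2)$ with $\varsigma>0$, independent of the design. Write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm, and $H(u,\mathcal G,\|\cdot\|)$ for the logarithm of the covering number.

Constants $c,C$ depend only on fixed quantities such as $d,L,\beta,P,\varsigma$. **The notation $a\lesssim b$ means $a\le C(\log n)^Cb$.** We write w.h.p. for "with probability tending to one".

Let $\mathcal F$ be a vector space of bounded functions. Let $J\ge0$ satisfy $J(0)=0$ and $J(f\pm g)\le J(f)+J(g)$. For $\lambda>0$, let $\hat f=\hat f_\lambda$ be any minimizer over $\mathcal F$ of

$$
\|Y-f\|_n^2+\lambda J(f).
$$

**Lemma 1 (Basic inequality).** For every $f\in\mathcal F$,

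$$
\|\hat f-f_0\|_n^2+\lambda J(\hat f)\le\|f-f_0\|_n^2+\lambda J(f)+2\langle\epsilon,\hat f-f\rangle_n .
$$

*Proof.* Compare the objective at $\hat f$ and at $f$, and expand the squares. ∎

Fix $K\ge1$ and $0<\gamma<2$, and put $R_n=n^{1/(K\gamma)}$ and $\alpha=2K\gamma/(2+\gamma)$. We use an entropy condition and a memorization condition.

**(E)** There is a class $\mathcal G$ of functions bounded by $1$ such that $f\in(1+J(f))^K\mathcal G$ for all $f\in\mathcal F$, and w.h.p. $H(u,\mathcal G,\|\cdot\|_n)\lesssim u^{-\gamma}$ for all $0<u\le1$.

**(M)** There are random $g_n\in\mathcal F$ with $\|\epsilon-g_n\|_n\to0$ in probability and $J(g_n)\lesssim R_n$ w.h.p.

**Lemma 2 (Multiplier process).** Under (E) there is $\Lambda_n\lesssim1$ such that w.h.p., for all $\lambda$, $f_0$ and $f\in\mathcal F$,

$$
\tfrac12\|\hat f-f_0\|_n^2+\lambda J(\hat f)\le\tfrac32\|f-f_0\|_n^2+\lambda J(f)+\Lambda_n\Big(\frac{1+J(\hat f)+J(f)}{R_n}\Big)^{\alpha}. \tag{1}
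$$

*Proof.* Condition on a design for which the entropy is at most $Au^{-\gamma}$, where $\log n\le A\lesssim1$. By Dudley's entropy bound and Gaussian concentration,

$$
\sup\{|\langle\epsilon,g\rangle_n|:g\in\mathcal G,\ \|g\|_n\le2^{-j}\}\le C(A/n)^{1/2}2^{-j(1-\gamma/2)}
$$

except with probability $\exp(-A2^{j\gamma})$. Take a union bound over $j\ge0$ and rescale. Then w.h.p., for all $g\in\mathcal F$,

$$
2|\langle\epsilon,g\rangle_n|\le C(A/n)^{1/2}\|g\|_n^{1-\gamma/2}(1+J(g))^{K\gamma/2}\le\tfrac14\|g\|_n^2+\Lambda_n\Big(\frac{1+J(g)}{R_n}\Big)^\alpha,
$$

by Young's inequality. Insert $g=\hat f-f$ in Lemma 1. ∎

**Theorem 1.** Suppose that (E) and (M) hold, $\mathcal F$ is dense in $L_2(P)$, and $f_0\in L_2(P)$. There is a constant $C$ for which the following limits hold in probability.

(a) If $\lambda_n\to0$ and $\lambda_nR_n\ge(\log n)^C$, then $\|\hat f-f_0\|_n\to0$.

(b) If $\lambda_nR_n\le(\log n)^{-C}$, then $\|Y-\hat f\|_n\to0$ and $\|\hat f-f_0\|_n\to\varsigma$.

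*Proof.* Fix $f\in\mathcal F$. Then $\|f-f_0\|_n\to\|f-f_0\|_{L_2(P)}$, and this limit can be made arbitrarily small.

(a) Comparison with the zero function gives $J(\hat f)\le\|Y\|_n^2/\lambda_n$. The last term of (1) is therefore $O_p(\Lambda_n(\lambda_nR_n)^{-\alpha})=o_p(1)$. Also $\lambda_nJ(f)\to0$.

(b) Comparison with $f+g_n$ gives

$$
\|Y-\hat f\|_n^2\le(\|f-f_0\|_n+\|\epsilon-g_n\|_n)^2+\lambda_n\big(J(f)+J(g_n)\big). \tag{2}
$$

The last term tends to zero, which proves the first limit. The second follows from $\|\epsilon\|_n\to\varsigma$. ∎

## 3 Neural networks

Let $\sigma(t)=\max(t,0)$. A network with $L$ hidden layers is

$$
h_0=x,\qquad h_l=\sigma(W_lh_{l-1}+b_l),\qquad f_\theta=W_{L+1}h_L+b_{L+1},
$$

with arbitrary finite widths. For vectors and matrices, $\|\cdot\|_1$ is the sum of the absolute values of the entries. The estimator minimizes $\|Y-f_\theta\|_n^2+\lambda\|\theta\|_1$, where $\theta$ lists all weights and biases.

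The minimum is attained. The incoming weights of a unit can be replaced by a minimal $\ell_1$ solution of $n$ linear equations, which may be taken to have at most $n$ nonzero entries. After unused units are deleted, all widths are at most $n^L$, and compactness applies. Our results therefore also hold for any prescribed widths of at least $n^L$.

Let $\mathcal F$ be the set of all $f_\theta$, and put $J(f)=\inf\{\|\theta\|_1:f_\theta=f\text{ on }\mathcal X\}$. This definition needs no identifiability and gives the same estimator. Placing networks side by side shows that $J$ is subadditive. By universal approximation, $\mathcal F$ is dense in $L_2(P)$.

From now on $K=L+1$, $s=s_L$ and $\gamma=d/s$. **In Theorems 2–5 we assume $d\ge3$ whenever $L\ge2$.**

### 3.1 The unit ball of the penalty

**Definition 1.** Let $\mathcal G_L(r)$ be the set of $r$-tuples $(u_i^T\Phi)_{i\le r}$ with $\|u_i\|_1\le1$, where

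$$
\Phi(x)=\sigma(W_L\,\sigma(\cdots\sigma(W_1\bar x))),\qquad \bar x=(x,1),\qquad\|W_l\|_1\le1 .
$$

For $L=0$ take $\Phi=\bar x$. Write $\mathcal G_L=\mathcal G_L(1)$.

Carrying a constant unit through the layers and using homogeneity, we get

$$
f\in(1+J(f))^K\mathcal G_L,\qquad\qquad f\in V\mathcal G_L\ \Longrightarrow\ J(f)\le KV^{1/K}. \tag{3}
$$

The identity $g=\sigma(g)-\sigma(-g)$ gives $\mathcal G_L\subset4\mathcal G_{L+1}$. Normalizing the rows of $W_L$, we can write every tuple in $\mathcal G_L(r)$ as

$$
f_i=\sum_ju_{ij}\omega_j\sigma(g_j),\qquad \omega_j\ge0,\quad\sum_j\omega_j\le1,\quad\sum_j|u_{ij}|\le1, \tag{4}
$$

where any $b$ of the $g_j$ form a tuple in $\mathcal G_{L-1}(b)$.

Shen and Lin observed that the weights control the gradient. They also control the jumps of the gradient. Part (b) below is an analogue, with exponent $1/2$, of the univariate result in [10].

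**Lemma 3.** Every $g\in\mathcal G_L$ is $1$-Lipschitz and bounded by $1$ on $\mathcal X$. Moreover:

(a) $g=A-A'$, where $A,A'$ are convex, $1$-Lipschitz, and bounded by $1$ on $\mathcal X$.

(b) Along any line, the jumps of the derivative of $g$ satisfy $\sum|\mathrm{jump}|^{1/2}\le5^L$.

(c) Let $I_k$ be multilinear interpolation on the grid of mesh $1/k$. Then $|g-I_kg|\le C/k$ and $\int_{\mathcal X}|g-I_kg|^{1/2}\le Ck^{-3/2}$.

*Proof.* The first assertion and (a) follow by induction from (4) and $\sigma(A-A')=\max(A,A')-A'$.

(b) On the line, put $v(g)=|g'(-\infty)|^{1/2}+\sum|\mathrm{jump}|^{1/2}$. On a bounded component of $\{g>0\}$ the two end slopes have opposite signs. The square root of the size of either is thus at most the sum of $|\mathrm{jump}|^{1/2}$ inside the component. There are at most two unbounded components, and $|g'|^{1/2}\le v(g)$ everywhere. Hence $v(\sigma(g))\le5v(g)$. The induction closes because $v(\sum c_jG_j)\le\sum|c_j|^{1/2}v(G_j)$ and $\sum_j|u_j\omega_j|^{1/2}\le1$.

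(c) The first bound follows from the Lipschitz property. Let $I^{(a)}$ interpolate in coordinate $a$. On a grid interval its error is at most $k^{-1}\sum|\mathrm{jump}|$, summed over that interval. So $\int|g-I^{(a)}g|^{1/2}dx_a\le5^Lk^{-3/2}$ on every line in direction $a$. Now

$$
g-I_kg=\sum_aI^{(1)}\cdots I^{(a-1)}(g-I^{(a)}g).
$$

On a line in direction $a$, the $a$-th term is a convex combination of the errors on at most $2^{d}$ parallel lines. Integrate first in $x_a$. ∎

### 3.2 Covering the unit ball

We first construct an interpolation operator adapted to many units at once.

**Lemma 4.** Let $T\subset\mathcal X$ be finite and $k\ge1$. There is a list of at most $\exp(Ck^d\log2k)$ linear operators on $\mathbb R^T$, of rank at most $Ck^d$ and of norm at most $d+1$ for the supremum norm, with the following property. For any $G_1,\dots,G_m\in\mathcal G_L$, some $\Pi$ in the list satisfies, everywhere on $T$,

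$$
\max_j|G_j-\Pi G_j|\le C/k,\qquad\frac1m\sum_j|G_j-\Pi G_j|\le C/k^{2}.
$$

*Proof.* Write $G_j=A_j-A_j'$, fix subgradients of these convex functions, and put $\Psi(x)=|x|^2+m^{-1}\sum_j(A_j+A_j')(x)$. The map $x\mapsto x+\nabla\Psi(x)$ is bounded. Choose at most $Ck^d$ points $y\in T$ whose images form a $1/k$-net of the image of $T$. Let $\ell_y$ be the tangent plane of $\Psi$ at $y$. Each $x\in T$ has a chosen $y$ with

$$
0\le\Psi(x)-\ell_y(x)\le\langle\nabla\Psi(x)-\nabla\Psi(y),x-y\rangle\le k^{-2}.
$$

Round the coefficients of the $\ell_y$ to multiples of $k^{-2}$, and assign $x$ to the first rounded plane that is largest at $x$. At most $\exp(Ck^d\log2k)$ partitions arise in this way. On the cell of $y$,

$$
\Psi(x)-\ell_y(x)=|x-y|^2+\frac1m\sum_jD_j(x)\le Ck^{-2},
$$

where $D_j$ is the gap between $A_j+A'_j$ and its tangent plane at $y$. Thus $0\le D_j\le4|x-y|\le C/k$ there, and $G_j$ is within $D_j$ of an affine function.

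In each cell choose, by a fixed rule, points spanning a simplex of maximal volume in the affine hull of the cell. Let $\Pi$ be affine interpolation at these points. By Cramer's rule the barycentric coordinates are at most $1$ in absolute value. So $|G_j-\Pi G_j|(x)$ is at most the sum of $D_j$ over $x$ and the at most $d+1$ vertices. ∎

The induction on depth has to cover tuples, since the units of a layer share their inputs. The distance between two tuples is the largest distance between corresponding coordinates. Put $t_\mu=3d/2+\mu/(d+1)$, so that $t_3=s_2$.

**Proposition 1.** Let $1\le r\le N\le n$ and $k=(N/r)^{1/d}$. The set $\mathcal G_L(r)$ has covers of log-cardinality $\lesssim N$ with the following radii.

(a) In the supremum norm the radius is $\lesssim k^{-s_1}+r^{-1}k^{-t_2}$. The second term is absent if $L=1$.

(b) If $d\ge3$, then w.h.p., for all $r$ and $N$, the radius in $\|\cdot\|_n$ is $\lesssim k^{-s_1}+r^{-1}k^{-t_3}$.

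*Proof.* We use induction on $L$, first for (a) and then for (b). Centers may be taken in the class, at the price of doubling the radius. Errors of order $n^{-3}$ are negligible, since $n^{-3}\le k^{-s_1}$. For $L=0$, rounding the coefficients gives radius $n^{-3}$.

We work on a finite set $T$. For (a) it is the grid of mesh $n^{-3}$, which suffices by the Lipschitz property. For (b) it is the design.

*Step 1: blocks.* Call a nonzero matrix $c$ with $r$ rows a *block* if $|c_{ij}|\le1/(bm)$. Here $b$ is its number of nonzero columns, and $m$ is the largest number of nonzero entries in a row. Note that $m\le b\le rm$.

Order the units in (4) so that $\omega_j\le1/j$. Those with $j\ge n^3$ contribute at most $n^{-3}$. Split the others into groups $2^p\le j<2^{p+1}$. Within each group and row, rank the $|u_{ij}|$ in decreasing order and split the ranks into ranges $[2^q,2^{q+1})$. For given $p,q$, the entries $u_{ij}\omega_j$ are at most $2^{-p-q}$ in size and form a block. It therefore suffices to cover $O(\log^2n)$ tuples $(\sum_jc_{ij}G_j)_i$, where $c$ is a block and $G_j=\sigma(g_j)\in\mathcal G_L$.

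*Step 2: coding a signed block.* For each row we will choose an operator $\Pi_i$. It is either zero, or $I_{\lceil k\rceil}$, or taken from Lemma 4. We also choose approximations $\hat\rho_{ij}$ to the remainders $\rho_{ij}=G_j-\Pi_iG_j$, as follows.

- If $m\ge k^d$, take $\hat\rho_{ij}=0$.
- If $m<k^d$, then $b<N$. Put $\kappa=(N/b)^{1/d}>1$. Approximate the $b$ functions $g_j$ by a center $(\tilde g_j)$ of an inductive cover of $\mathcal G_{L-1}(b)$, with the same $N$ and with radius $\eta$. Then $\hat\rho_{ij}$ will be a bounded function determined by $\Pi_i$, $\tilde g_j$ and $\eta$.

Put $e_{ij}=\rho_{ij}-\hat\rho_{ij}$. For any signs $\xi_j$,

$$
\sum_j\xi_jc_{ij}G_j=\Pi_i\Big(\sum_j\xi_jc_{ij}G_j\Big)+\sum_j\xi_jc_{ij}\hat\rho_{ij}+\sum_j\xi_jc_{ij}e_{ij}. \tag{5}
$$

The first two terms on the right can be specified to accuracy $n^{-3}$, for all rows, with $\lesssim N$ bits. Indeed, a row needs $\lesssim k^d$ bits for $\Pi_i$ and a bounded vector in its range. If $m<k^d$, it needs $\lesssim k^d$ more for the positions and rounded values of the $\xi_jc_{ij}$. The center $(\tilde g_j)$ needs $\lesssim N$ bits.

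*Step 3: the signs.* Put $E_i^2=m^{-1}\sum_{j:c_{ij}\ne0}e_{ij}^2$, which does not depend on the signs. If $m\ge C\log n$, Hoeffding's inequality and a union bound give signs with two properties. First,

$$
\Big|\sum_j\xi_jc_{ij}e_{ij}(x)\Big|\lesssim b^{-1}m^{-1/2}E_i(x)\qquad(i\le r,\ x\in T). \tag{6}
$$

Second, $\xi_j=-1$ for at most $0.7b$ of the nonzero columns, and for at most $0.7m$ of the nonzero entries in each row. Since $2\cdot0.7^2<1$, the leftover matrix $((1-\xi_j)c_{ij})$ is a block or zero, and we repeat Steps 2 and 3 with it.

Once $m<C\log n$, take all $\xi_j=1$. Then (6) follows from the Cauchy–Schwarz inequality and nothing is left over. There are $O(\log n)$ rounds, so it remains to bound the right side of (6). From $m\le b\le rm$ we have

$$
b^{-1}m^{-1/2}\le m^{-3/2},\qquad b^{-1}m^{-1/2}\le r^{-1}(r/b)^{3/2}=r^{-1}(\kappa/k)^{3d/2}, \tag{7}
$$

the last expression being used when $m<k^d$.

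Let $\psi_2(\eta)=\min(\eta,\eta^{1/2}/k)$ and $\psi_3(\eta)=\min(\eta,(\eta/k)^{3/4})$. Both are increasing and subadditive. For $\mu=2$, and for $\mu=3$ when $d\ge3$,

$$
\kappa^{3d/2}\psi_\mu(\kappa^{-s_1})\le k^{-\mu/(d+1)},\qquad\kappa^{3d/2}\,b^{-1}\kappa^{-t_\mu}\le k^{-\mu/(d+1)}. \tag{8}
$$

For the first inequality, bound the minimum by a geometric mean, with weight $2/(d+1)$ or $4/(d+1)$, respectively, on its second entry. This gives $\psi_\mu(\eta)\le\eta^{d/(d+1)}k^{-\mu/(d+1)}$. The second inequality follows from $b\ge\max\{1,(k/\kappa)^d\}\ge(k/\kappa)^{\mu/(d+1)}$.

*Step 4: proof of (a).* Take $\Pi_i$ from Lemma 4 for the units in row $i$. If $m\ge k^d$, then $E_i\le Ck^{-3/2}$, and (6) is $\lesssim k^{-s_1}$ by (7).

If $m<k^d$, put $\tilde\rho_{ij}=\sigma(\tilde g_j)-\Pi_i\sigma(\tilde g_j)$. It is within $\eta'=(d+2)\eta$ of $\rho_{ij}$. Let $\hat\rho_{ij}=\tilde\rho_{ij}1\{|\tilde\rho_{ij}|>2\eta'\}$. Then

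$$
|e_{ij}|\le\min(|\rho_{ij}|,3\eta'), \tag{9}
$$

so Lemma 4 gives $E_i\le C\psi_2(\eta)$. By induction $\eta\lesssim\kappa^{-s_1}+b^{-1}\kappa^{-t_2}$. Hence (6) is $\lesssim r^{-1}k^{-t_2}$ by (7) and (8). If $L=1$, then $\eta=n^{-3}$ and this term is negligible.

This proves (a). Taking $r=1$ and $N=n$, we obtain in particular

$$
H(u,\mathcal G_L,\|\cdot\|_\infty)\le Cu^{-2/3}\log^C(e/u),\qquad 0<u\le 1. \tag{10}
$$

*Step 5: remainders on the design.* Let $d\ge3$. We claim that w.h.p., for all integers $k\le2n^{1/d}$, all $G\in\mathcal G_L$ and all $t>0$, the empirical measure $P_n$ satisfies

$$
P_n(|G-I_kG|>t)\lesssim t^{-1/2}k^{-3/2}.
$$

It suffices to treat dyadic $t\in[k^{-3}/2,2]$. Replace $G$ by its center in a supremum-norm $t/4$-cover, and $t$ by $t/2$. By Lemma 3(c), the resulting event has $P$-probability at most $Ct^{-1/2}k^{-3/2}$. By Bernstein's inequality, a union bound and (10), $P_n$ exceeds $2P$ on these events by $\lesssim t^{-2/3}/n$. This is at most $Ct^{-1/2}k^{-3/2}$, since $k^2\le Cn$. The claim follows.

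Multiplying the claim by $2t$ and integrating over $0<t<\eta$ gives

$$
\big\|\min(|G-I_kG|,\eta)\big\|_n\lesssim\psi_3(\eta). \tag{11}
$$

*Step 6: proof of (b).* Work on the event where (11) holds at all depths up to $L$. There are three cases.

If $m\ge k^d$, take $\Pi_i=I_{\lceil k\rceil}$. Then (11) with $\eta=C/k$ gives $\|E_i\|_n\lesssim k^{-3/2}$, and the error is $\lesssim k^{-s_1}$.

If $m<k^d$ and $\kappa^{-s_1}\le k^{-3}$, use the inductive cover from (b), with $\Pi_i=0$ and $\hat\rho_{ij}=\sigma(\tilde g_j)$. Then $\|E_i\|_n\lesssim\kappa^{-s_1}+b^{-1}\kappa^{-t_3}$. Here $\kappa^{-s_1}=\psi_3(\kappa^{-s_1})$, so (7) and (8) show that the error is $\lesssim r^{-1}k^{-t_3}$.

If $m<k^d$ and $\kappa^{-s_1}>k^{-3}$, use the cover from (a), with $\Pi_i=I_{\lceil k\rceil}$ and the thresholding of Step 4. By (9) and (11),

$$
\|E_i\|_n\lesssim\psi_3(\kappa^{-s_1})+b^{-1}\kappa^{-t_2}.
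$$

The first term is handled by (8). For the second, $1<\kappa<k^{2/(d+1)}$ gives

$$
\kappa^{3d/2}b^{-1}\kappa^{-t_2}\le(\kappa/k)^d\le k^{-d(d-1)/(d+1)}\le k^{-3/(d+1)} .
$$

The error is again $\lesssim r^{-1}k^{-t_3}$. ∎

### 3.3 Networks with small penalty

Let $\mathbb B$ be the ball of radius $4\sqrt d$ about the origin, and write $\|F\|=\|F\|_{L_2(\mathbb B)}$. In the next lemma, higher accuracy requires more knots but no new ridge directions. This is what extends the optimal range of smoothness to $d+1$.

**Lemma 5.** For an integer $k\ge1$ and a real $m\ge1$, there are $M\le Cmk^d$ random units $\phi_l\in\sigma(\mathcal G_0)$ and a random linear map $F\mapsto\tilde F=\sum_lc_l(F)\phi_l$, defined on polynomials of degree at most $k$, such that:

(i) $M\sum_l|c_l(F)|\le Cmk^{s_1}\|F\|$, and hence $\tilde F\in Cmk^{s_1}\|F\|\,\mathcal G_1$;

(ii) $\sup_{\mathcal X}|\tilde F-F|\le Cm^{-2}k^{d/2}\|F\|$;

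(iii) $E\|\tilde F-F\|^2_{L_2(\mathcal X)}\le Cm^{-4}\|F\|^2$.

Parts (i) and (ii) hold for every realization.

*Proof.* Rescale so that $\mathbb B$ is the unit ball and $|x|\le1/4$ on $\mathcal X$. Let $U_l$ be the orthonormal polynomials for $\|q\|_*^2=\int_{-1}^1q^2(1-t^2)^{(d-1)/2}dt$, and put $a_l(w)=\int_{\mathbb B}F(x)U_l(w\cdot x)dx$. Petrushev [15] shows that there are constants $0<\nu_l\le C(l+1)^{d-1}$ with

$$
F(x)=\int\sum_{l\le k}\nu_la_l(w)U_l(w\cdot x)\,dw,\qquad\|F\|^2=\sum_{l\le k}\nu_l\int a_l(w)^2dw,
$$

where $dw$ is the uniform law on the sphere. For $d=1$ this is the Legendre expansion.

Put $F_w=\sum_{l\le k}\nu_la_l(w)U_l$. Both $F_w(w\cdot x)$ and $\|F_w\|_*^2$ have degree at most $2k$ in $w$. By Carathéodory's theorem there is a cubature rule, exact to that degree, with $O(k^{d-1})$ nodes and positive weights $p_w$. Repeating nodes, we may assume $p_w\le k^{1-d}$. Thus

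$$
F(x)=\sum_wp_wF_w(w\cdot x),\qquad\sum_wp_w\|F_w\|_*^2\le Ck^{d-1}\|F\|^2. \tag{12}
$$

For $q$ of degree at most $k$, the Jacobi differential equation gives

$$
\int q'^2(1-t^2)^{a+1}dt\le k(k+2a+1)\int q^2(1-t^2)^a\,dt.
$$

Iterating, we get $\|q^{(j)}\|_{L_2[-1/2,1/2]}\le C(Ck)^j\|q\|_*$ for all $j$.

Let $h=c_0/(km)$ with $c_0$ small. For each node $w$, let $\mathcal I_w$ be linear interpolation on an independent, uniformly shifted grid of mesh $h$. The mean of $\mathcal I_w$ is convolution with the triangular density on $[-h,h]$. On polynomials this is the operator $S(h\,d/dt)$, where $S(z)=4\sinh^2(z/2)/z^2$. The Taylor coefficients of $1/S$ are bounded. Hence $F_w^*=S(h\,d/dt)^{-1}F_w$ satisfies

$$
E\,\mathcal I_wF_w^*=F_w,\qquad\|(F_w^*)^{(j)}\|_{L_2[-1/2,1/2]}\le Ck^j\|F_w\|_*\quad(j\le3).
$$

Define $\tilde F(x)=\sum_wp_w(\mathcal I_wF_w^*)(w\cdot x)$. On $[-1/4,1/4]$ each interpolant is a combination of $O(km)$ units, with total absolute coefficient at most $Ck^2\|F_w\|_*$. Together with (12), this gives (i).

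Put $e_w=\mathcal I_wF_w^*-F_w^*$, so that $\tilde F-F=\sum_wp_w(e_w-Ee_w)(w\cdot x)$. The bounds for $j=2,3$ give $|(F_w^*)''|\le Ck^{5/2}\|F_w\|_*$ on $[-1/2,1/2]$. Therefore, on $[-1/4,1/4]$,

$$
\|e_w\|_\infty\le Cm^{-2}k^{1/2}\|F_w\|_*,\qquad\|e_w\|_2\le Cm^{-2}\|F_w\|_* .
$$

The first bound and (12) give (ii). By independence, the second bounds the mean squared error by $Cm^{-4}\sum_wp_w^2\|F_w\|_*^2$, which gives (iii). ∎

**Proposition 2.** Let $k$ be a power of two, and let $Q_z$ be the $k^d$ grid cells of side $1/k$. Put $Z=\sum_zy_z1_{Q_z}$, with $y_z$ i.i.d. $N(0,1)$. There is a network $f_Z$, depending only on $y$, such that as $k\to\infty$,

$$
E\|f_Z-Z\|_{L_2(\mathcal X)}^2\to0,\qquad f_Z\in k^{s}(\log k)^C\,\mathcal G_L\ \text{ w.h.p.}
$$

*Proof.* In this proof $\lesssim$ hides powers of $\log k$. It suffices to treat $L=1,2$. Take $\kappa=k$ if $L=1$, and a power of two $\kappa\asymp k^{2/(d+1)}$, $\kappa\le k$, if $L=2$. Put $D=k/\kappa$ and $B=D^d$.

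Give the cell $z$ the color $c(z)=z\bmod D$, so that there are $B$ colors. Let $Q_z^*$ be the cube of side $1/\kappa$ concentric with $Q_z$. Cubes of the same color do not overlap. The *core* of $Q_z$ is the set of its points at distance at least $1/(k\log k)$ from its boundary. The cores cover all but $o(1)$ of the volume.

*The first layer.* There is a polynomial of degree $O(\delta^{-1}\log(1/\eta))$ that is bounded by $1$ on $[-1,1]$ and within $\eta$ of $\operatorname{sign}t$ for $\delta\le|t|\le1$ [17, Lemma 25]. Take products, over the coordinates, of half-differences of its rescaled translates. We obtain polynomials $\varphi_z$ of degree $\lesssim\kappa$ that are bounded by $1$ on $\mathbb B$. They are within $k^{-2d}$ of $1_{Q_z^*}$ on $\mathbb B$, except at distance less than $1/(\kappa\log k)$ from $\partial Q_z^*$.

By bounded overlap, $\|\sum_{c(z)=c}a_z\varphi_z\|\le C\kappa^{-d/2}\|a\|_2$ for each color $c$. Apply Lemma 5 with $m$ a large power of $\log k$, and fix a realization. By part (ii) and duality,

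$$
\sum_{c(z)=c}(\tilde\varphi_z(x)-\varphi_z(x))^2\le\frac1{\log k},\qquad\sum_{c(z)=c}\tilde\varphi_z(x)^2\le C\qquad(x\in\mathcal X). \tag{13}
$$

Put $H_c=\sum_{c(z)=c}y_z\tilde\varphi_z$. Then $EH_c(x)^2\le C$ everywhere, and $E(H_{c(z)}(x)-y_z)^2=o(1)$ uniformly on the core of $Q_z$. If $L=1$ there is only one color. We take $f_Z=H_c$ and conclude by Lemma 5(i).

*The second layer.* This layer selects the correct color at each point. Let $\mathsf H$ be a $D\times D$ Hadamard matrix. For $j\in\{0,\dots,D-1\}^d$ put

$$
\chi_j(c)=\prod_{a\le d}\mathsf H(j_a,c_a),\qquad h_j=\frac1B\sum_c\chi_j(c)H_c .
$$

Then $\sum_j\chi_j(c)h_j=H_c$ and $\sum_jh_j^2=B^{-1}\sum_cH_c^2$. Each $h_j(x)$ is centered Gaussian with variance at most $C/B$.

Let $g_j(x)=\sum_a\zeta_{j_a}(x_a)$. Here $\zeta_i$ equals $\mathsf H(i,z\bmod D)$ on the core of the $z$-th grid interval, is linear between cores, and is constant near the endpoints. Let $\Delta$ be the continuous function with

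$$
\Delta(d-2\nu+t)=(-1)^\nu t\qquad(|t|\le1,\ \nu=0,\dots,d)
$$

that is constant outside $[-d-1,d+1]$. With $\tau=B^{-1/2}\log k$, define

$$
f_Z=\frac\tau2\sum_j\big[\Delta(g_j+h_j/\tau)-\Delta(g_j-h_j/\tau)\big].
$$

If $x$ is in the core of $Q_z$ and all $|h_j(x)|\le\tau$, then $f_Z(x)=\sum_j\chi_j(c(z))h_j(x)=H_{c(z)}(x)$. The condition on the $h_j(x)$ fails with probability $o(1)$, uniformly in $x$.

For every $x$, the $j$-th term of $f_Z(x)$ is $1$-Lipschitz in $h_j(x)$. Also $\sum_j|h_j|\le(\sum_cH_c^2)^{1/2}\le C\|y\|_2$ by (13). So $f_Z(x)$ is an odd, $C$-Lipschitz function of $y$, and Gaussian concentration gives $Ef_Z(x)^4\le C$. These facts imply $E\|f_Z-Z\|_{L_2(\mathcal X)}^2\to0$.

*The norms.* All the $h_j$ use the same $M$ units, which we scale by $1/M$. All the $g_j$ use the same $O(k)$ units, which we scale by $1/k$. With a constant unit added, $\|W_1\|_1\le C$.

Each $g_j$ has $O(k)$ slope changes of size $\lesssim k$, so it needs weight $\lesssim k^3$ in $W_2$. Next, $h_j=\tilde F_j$ for $F_j=B^{-1}\sum_z\chi_j(c(z))y_z\varphi_z$, and $E\|F_j\|^2\le C/B$. By Lemma 5(i), $h_j/\tau$ needs expected weight $\lesssim\kappa^{s_1}\asymp k^3$.

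Since $\Delta$ uses $d+2$ units, $\|W_2\|_1\lesssim Bk^3$ w.h.p., and $\|W_3\|_1\le CB\tau$. The product of the three norms is $\lesssim B^{3/2}k^3\asymp k^{s_2}$. ∎

To apply this to the noise, let $n_z$ be the number of design points in $Q_z$ and set

$$
y_z=\frac1{\varsigma\sqrt{n_z}}\sum_{X_i\in Q_z}\epsilon_i, \tag{14}
$$

using fresh standard normal variables for empty cells. Then $y$ is standard normal and independent of the design. By Markov's inequality, $\|f_Z-Z\|_n\to0$ in probability whenever $k\to\infty$.

### 3.4 Consistency at every depth

**Theorem 2.** Conditions (E) and (M) hold with $\mathcal G=\mathcal G_L$, $K=L+1$ and $\gamma=d/s_L$. Moreover, for small $u$,

$$
u^{-d/s_L}\log^{-C}(1/u)\le H(u,\mathcal G_L,L_2(\mathcal X))\le u^{-d/s_L}\log^{C}(1/u).
$$

*Proof.* For (E), use (3) and Proposition 1 with $r=1$. This gives radius $\lesssim N^{-s/d}$ for every $N\le n$. For smaller radii, use the trivial bound $H(u)\le n\log(3/u)$.

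For (M), use (14) with $k^d\asymp n\log n$. A given design point shares its cell with probability $O(1/\log n)$, and otherwise $\varsigma Z(X_i)=\epsilon_i$. Thus $E\|\varsigma Z-\epsilon\|_n^2\to0$. By (3), $g_n=\varsigma f_Z$ has the required properties.

For the upper bound in $L_2$, take a uniform design of size $n=\lceil u^{-6}\rceil$. Apply Hoeffding's inequality to all pairs in the $u$-cover from (10). W.h.p., $\|f-g\|_2\le\|f-g\|_n+Cu$ throughout $\mathcal G_L$, and (E) applies.

For the lower bound, $Z$ is w.h.p. within $1/20$ of $k^s(\log k)^C\mathcal G_L$. Any fixed $L_2$ ball of radius $1/10$ contains $Z$ with probability at most $e^{-ck^d}$. So this multiple of $\mathcal G_L$ has entropy at least $ck^d/2$ at radius $1/20$. ∎

By (3) and the entropy characterization of Yang and Barron [18], the minimax squared $L_2$ risk over a fixed ball $\{J\le R\}$ is $n^{-2s/(2s+d)}$ up to logarithms. This is faster than $n^{-3/4}$ at every depth.

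Combining Theorems 1 and 2 gives the threshold.

**Theorem 3.** Let $f_0\in L_2(P)$ and $R_n=n^{s_L/(d(L+1))}$. There is a constant $C$ for which the following limits hold in probability.

(a) If $\lambda_n\to0$ and $\lambda_n\ge(\log n)^C/R_n$, then $\|\hat f-f_0\|_n\to0$.

(b) If $\lambda_n\le(\log n)^{-C}/R_n$, then $\|Y-\hat f\|_n\to0$ and $\|\hat f-f_0\|_n\to\varsigma$.

### 3.5 Neural networks with one hidden layer

Let $\mathcal H^\beta$ be the unit Hölder ball of order $\beta$ on $\mathbb R^d$, restricted to $\mathcal X$. Its minimax rate is $n^{-\beta/(2\beta+d)}$ [19]. The next lemma shows that approximating a curved function accurately requires a large penalty, however smooth the function is.

**Lemma 6.** Let $L\ge1$, let $f_0\in C^2(\mathcal X)$ not be affine, and let $1\le V\le n^{1/3}$. There is $c=c(f_0)>0$ such that w.h.p. $\|f-f_0\|_n\ge cV^{-2}$ for all $f\in V\mathcal G_L$.

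*Proof.* Choose a cube in $\mathcal X$, possibly rotated, with an edge direction $e$ such that $|\partial_e^2f_0|\ge c_1>0$ on the cube. Divide each segment parallel to $e$ into intervals of length $h\asymp c_2/V$.

By Lemma 3(b), on at least half of these intervals the jumps of $f'$ have total size at most $CVh^2$. There $f$ is within $CVh^3\le Cc_2h^2$ of an affine function. On any of the intervals, $f_0$ differs from any given affine function by at least $c_3h^2$ on half the length, where $c_3$ depends only on $c_1$. For small $c_2$ it follows that $P(|f-f_0|\ge c_3h^2/2)\ge c$.

By (10), $V\mathcal G_L$ has a supremum-norm cover of radius $c_3h^2/4$ with log-cardinality $\lesssim V^2\le n^{2/3}$. Apply Hoeffding's inequality to its centers. ∎

**Theorem 4.** Let $L=1$ and $d\ge1$.

(a) Let $0<\beta\le d+1$ and $\lambda_n=n^{-\frac34(1+\frac1{2\beta+d})}$. Then $\|\hat f-f_0\|_n\lesssim n^{-\beta/(2\beta+d)}$, with probability tending to one uniformly over $f_0\in\mathcal H^\beta$.

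(b) Let $f_0\in\mathcal H^{d+1}\cap C^2$ not be affine. Then w.h.p.

$$
n^{-\frac{d+1}{3d+2}}\lesssim\inf_{\lambda>0}\|\hat f_\lambda-f_0\|_n\lesssim n^{-\frac{d+1}{3d+2}} .
$$

*Proof.* Here $\alpha=4d/(4d+3)<1$. Young's inequality turns (1) into

$$
\|\hat f-f_0\|_n^2+\lambda J(\hat f)\lesssim\|f-f_0\|_n^2+\lambda(1+J(f))+\lambda^{-4d/3}n^{-d-1}. \tag{15}
$$

(a) Put $k=n^{1/(2\beta+d)}$, so that $\lambda_n=(nk)^{-3/4}$. By Jackson's theorem, $f_0$ is uniformly within $Ck^{-\beta}$ of a sum $\sum_jF_j$ over dyadic $j\le k$, where $F_j$ has degree at most $j$ and $\|F_j\|\le Cj^{-\beta}$.

Apply Lemma 5 to $F_j$ with $m=(k/j)^{\beta/2}$. Some realization has $L_2$ error at most $Ck^{-\beta}$ and lies in $V_j\mathcal G_1$, where

$$
V_j=Ck^{\beta/2}j^{\frac32(d+1-\beta)}\le Ck^{s_1-\beta}.
$$

The last inequality is where $\beta\le d+1$ is used. The sum $f=\sum_j\tilde F_j$ has $1+J(f)\lesssim k^{(s_1-\beta)/2}$. By Markov's inequality, $\|f-f_0\|_n\lesssim k^{-\beta}$ w.h.p. Each term on the right of (15) is then $\lesssim k^{-2\beta}$.

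(b) The upper bound is (a) with $\beta=d+1$. Keep $k$, $\lambda_n$ and $f$ from that case, and put $\delta=k^{-(d+1)}$. Then $\delta^2=k^d/n$ and $\lambda_n=\delta^{9/4}$.

Suppose $\lambda\ge\lambda_n$. Dividing (15) by $\lambda$ gives $J(\hat f)\lesssim\delta^{-1/4}$. So $\hat f\in V\mathcal G_1$ with $V\lesssim\delta^{-1/2}$, and Lemma 6 gives $\delta\lesssim\|\hat f-f_0\|_n$.

Suppose $\lambda\le\lambda_n$. Use (14) on the grid of mesh $1/k'$, where $k'\asymp k(\log n)^{-C_0}$ is a power of two. Put $t=(k'^d/n)^{1/2}$. W.h.p. all $n_z\asymp t^{-2}$. The projection $\bar\epsilon$ of the noise on the step functions then satisfies $\|\bar\epsilon\|_n\asymp t$ and $\langle\bar\epsilon,Z\rangle_n\asymp t$. Given the design, $\epsilon-\bar\epsilon$ is independent of $f_Z$, so $\langle\epsilon-\bar\epsilon,f_Z\rangle_n=O_p(n^{-1/2})=o_p(t)$. Hence w.h.p.

$$
\langle\epsilon,f_Z\rangle_n\ge c_1t,\qquad\|f_Z\|_n\le C_1.
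$$

Let $g=c_1C_1^{-2}tf_Z$. By (3) and Proposition 2,

$$
\lambda J(g)\lesssim\lambda_n(tk'^{s_1})^{1/2}=t^2(k'/k)^{3/4},
$$

so $\lambda J(g)=o(t^2)$ if $C_0$ is large. Comparing the objective at $\hat f$ and at $\hat f+g$ gives

$$
2\|\hat f-f_0\|_n\|g\|_n\ge2\langle\epsilon,g\rangle_n-\|g\|_n^2-\lambda J(g)\ge ct^2 .
$$

Thus $\|\hat f-f_0\|_n\ge ct$, and $\delta\lesssim t$. None of the events used depends on $\lambda$. ∎

### 3.6 Neural networks with several hidden layers

For $L\ge2$ we have $\alpha=2Kd/(2s+d)>1$. A penalty strong enough to rule out memorization is then too strong for the signal.

**Theorem 5.** Let $L\ge2$, $d\ge3$ and $\beta>0$. Put $\bar\beta=\min(\beta,2s/3)$ and $\vartheta=(2L+1)d/s$, so that $\vartheta>2$. There is a sequence $f_0=f_{0,n}\in\mathcal H^\beta$ for which w.h.p.

$$
n^{-\bar\beta/(\vartheta\bar\beta+d)}\lesssim\inf_{\lambda>0}\|\hat f_\lambda-f_0\|_n .
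$$

If $\beta\ge2s/3$, one may take the fixed function $f_0(x)=cx_1^2$.

*Proof.* Put $k_0=n^{1/(\vartheta\bar\beta+d)}$, $\delta=k_0^{-\bar\beta}$ and $V=k_0^{s-\bar\beta}$. Then $V=(\delta^2R_n)^K\ge1$.

We first prove a claim on an event of high probability that depends only on the design and the noise. Suppose that some network $f$ has $\|f-f_0\|_\infty\le C\delta$ and $J(f)\le C\delta^2R_n$. The claim is that, for all $\lambda$,

$$
\|\hat f_\lambda-f_0\|_n\le\delta\quad\Longrightarrow\quad\hat f_\lambda\in V'\mathcal G_L, \tag{16}
$$

where $V'$ is deterministic and $V\le V'\lesssim V$.

Under the hypothesis of (16), $\|Y-\hat f\|_n\ge\varsigma/2$, so (2) gives $1/\lambda\lesssim R_n$. Lemma 1 and the Cauchy–Schwarz inequality give $J(\hat f)\le J(f)+C\delta/\lambda$. Hence $R=1+J(\hat f)+J(f)$ satisfies $R\lesssim\delta R_n$. Since $\alpha>1$ and $\delta$ is a negative power of $n$, for large $n$ we have

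$$
\Lambda_n(R/R_n)^\alpha\le\lambda R/2 .
$$

Now (1) gives $1+J(\hat f)\lesssim\delta^2R_n$, and (16) follows from (3).

Suppose $\beta\ge2s/3$. Then $V=\delta^{-1/2}\le n^{1/4}$. Take $f_0=cx_1^2$, and let $f$ be its linear interpolant with $\lceil V\rceil$ equal pieces. Then $f\in CV\mathcal G_L$ and $\|f-f_0\|_\infty\le C\delta$. The result follows from (16) and Lemma 6.

Suppose $\beta<2s/3$. Let $k=\lceil k_0(\log n)^{C_0}\rceil$, and let $\varphi$ be a nonzero smooth bump supported in the unit cube. Consider the functions

$$
ck^{-\beta}\sum_z\xi_z\varphi(kx-z)\in\mathcal H^\beta,\qquad\xi_z=\pm1.
$$

Claim (16) applies to each of them with $f=0$. W.h.p. every bump has squared empirical norm at least $ck^{-d}$. By the Varshamov–Gilbert bound, a fixed family of $e^{ck^d}$ of these functions is then more than $4u$-separated, where $u=c'k^{-\beta}\le\delta$. On the other hand, (E) gives

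$$
H(u,V'\mathcal G_L,\|\cdot\|_n)\lesssim(Vk^\beta)^{d/s}=k^d(k_0/k)^{(s-\beta)d/s}.
$$

So this entropy is $o(k^d)$ if $C_0$ is large, and only a vanishing fraction of the family lies within $u$ of $V'\mathcal G_L$. For every other member, (16) shows that the error is at least $u$ for all $\lambda$. Averaging over the family yields one member for which this happens w.h.p. Finally, $\delta\lesssim u$. ∎

The exponent in Theorem 5 is strictly smaller than $\beta/(2\beta+d)$. Together with Theorem 4, this gives the classification.

**Corollary.** Let $d\ge3$. Some choice of $\lambda$, possibly depending on the data, makes the $\ell_1$-penalized ReLU network minimax over $\mathcal H^\beta$ up to logarithmic factors if and only if $L=1$ and $\beta\le d+1$.

## 4 Illustration

The simulations in [1] use $\lambda_n=10/n$, with one input and one hidden layer. By Theorem 3, this level remains consistent at unrestricted width when $L=1$ and $d\le2$. It memorizes the noise when $L=1$ and $d\ge4$, and whenever $L\ge2$ and $d\ge3$.

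The table evaluates Theorems 3–5 at $d=3$, with logarithms omitted.

| Hidden layers | Critical penalty level | Lower bound on the error for $f_0=cx_1^2$, over all $\lambda$ |
|---|---|---|
| 1 | $n^{-1}$ | $n^{-4/11}$ |
| 2 | $n^{-7/12}$ | $n^{-7/26}$ |
| 5 | $n^{-7/24}$ | $n^{-7/50}$ |

## 5 Conclusion

The $\ell_1$ penalty can replace a sieve in ReLU regression, and the amount of penalty required is an explicit power of the sample size. With one hidden layer it gives optimal rates up to smoothness $d+1$. For large $d$ this is nearly twice the range established for weight decay in [9]. A second hidden layer increases the entropy exponent of the unit ball, and further layers do not. Each layer nevertheless makes memorization cheaper, and the larger penalty needed to prevent it rules out optimal rates.

Our results concern global minimizers and Gaussian errors, and we have not optimized the logarithmic factors. The negative results are in the empirical norm. Theorem 5 is a lower bound, and we do not claim that its exponent is attained over the whole Hölder ball. The deep case with $d=2$ remains open: there Propositions 1(a) and 2 only place the correct value of $s$ between $11/3$ and $4$.
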